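# DPF-RS: The Optimal Error Exponent of Differentially Private Federated Optimization under 2f-Redundancy with o(N) Byzantine Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $2f$-redundancy, Byzantine agents do not prevent exact federated optimization. It is shown here how much of this accuracy survives when all messages are public and the whole transcript must be $\epsilon$-differentially private. For strongly convex objectives with minimizers in $[0,1]^d$, fixed $d$ and $\epsilon$, and $N$ agents of which $1\le f=o(N)$ may be Byzantine, the optimal error in probability is $\exp(-(C(\epsilon)+o(1))N/d)$, where

$$
C(\epsilon)=\frac{(e^{\epsilon}-1-\epsilon)(e^{-\epsilon}-1+\epsilon)}{e^{\epsilon}+e^{-\epsilon}-2}.
$$

The lower bound allows arbitrary interaction and infinitely many rounds, so it rules out exact convergence. It is matched by a range-stopped search algorithm, DPF-RS, for any Byzantine set fixed in advance. As $\epsilon\to0$, $C(\epsilon)\sim\epsilon^2/4$, whereas algorithms that add up per-round privacy budgets cannot exceed $\epsilon^2/8$. For a constant Byzantine fraction below $(1-e^{-\epsilon})/2$, explicit but non-matching bounds are given. Under $(\epsilon,\delta)$-privacy with $e^{-\sqrt N}\le\delta=o(1/N)$, the exponent of finite algorithms with a public seed is determined exactly for these fractions as well.

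**Keywords:** Federated optimization, Differential privacy, Byzantine robustness, Lower bounds, Interactivity

## 1. Introduction

Agents in federated optimization face eavesdroppers, who read their messages, and Byzantine agents, who corrupt the computation. Differential privacy (DP) protects against the former. The $2f$-redundancy condition [2] makes exact optimization possible despite the latter.

Lu and Wu [1] combine the two in DPF-SGD, for which they state both $\epsilon$-DP and convergence to the exact optimum. These guarantees use different noise schedules. The privacy theorem scales the noise with a finite horizon and divides out the decay factor. The convergence results let the noise decay over an infinite horizon. This leaves open what accuracy a single private execution can reach.

The usual incompatibility between DP and exact convergence [3] arises because one agent can move the optimum. Under redundancy, every non-faulty agent knows the optimum, and the difficulty is to announce it while each agent retains deniability. For this announcement problem, without faults and with each agent speaking once, Kent, Berrett and Yu [4] obtained the rate $\exp(-\Theta(N\min\{\epsilon,\epsilon^2\}/d))$. Since the unknown constant sits in the exponent, their upper and lower bounds differ by a factor exponential in $N$.

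**Our contribution.** We determine the constant for unrestricted interaction. Write the error as $e^{-NE/d}$ and call $E$ the exponent. In the model of Section 3 (strong convexity, $2f$-redundancy, public messages, and a Byzantine set fixed in advance), we prove the following.

- **Lower bound:** Every $\epsilon$-DP algorithm has, on some instance, error at least $\frac14\exp(-[(N-f)C(\epsilon)+O_\epsilon(\sqrt N)]/d)$ with probability at least $0.99$ (Theorem 3).
- **Optimality:** DPF-RS attains every exponent below $C(\epsilon)$ when $f=o(N)$ (Theorems 1 and 2). As $\epsilon\to0$, this is twice the ceiling imposed by additive privacy accounting, which [1] uses (Proposition 1).
- **Byzantine robustness:** If $f/N\to\alpha<(1-e^{-\epsilon})/2$, DPF-RS has an explicit positive exponent. Its gap to the optimum is at most the binary entropy of $\alpha$. We do not close this gap for $\alpha>0$.
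- **Approximate privacy:** For finite algorithms with a public seed and $e^{-\sqrt N}\le\delta=o(1/N)$, we find the optimal exponent under $(\epsilon,\delta)$-DP for every $\alpha\neq(1-e^{-\epsilon})/2$ (Theorem 4). At $\alpha=0$ it equals $\epsilon\tanh(\epsilon/2)\sim\epsilon^2/2$.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes DPF-RS, and Section 5 bounds its error. Section 6 proves its privacy and the limits that privacy imposes. Section 7 tabulates the exponents, and Section 8 states what remains open.

## 2. Related Work

### 2.1. Accuracy–Privacy Trade-offs

The closest result is [4, Theorem 1]. It bounds the expected loss of sequentially interactive protocols whose users all know the parameter, with constants $1/20$ and $12$ multiplying $N\min\{\epsilon,\epsilon^2\}$ in the two bounds. Asi et al. [5] obtain nearly exponential rates for objectives with a common minimizer when the curator is trusted. Duchi and Rogers [6] prove lower bounds for fully interactive estimation that are tight up to constants. Approximate and pure local privacy are known to be essentially equivalent when constant factors in $\epsilon$ are ignored [7]. Such factors change the exponent studied here.

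Our algorithm uses three known devices.

1. Queries are placed at posterior quantiles, as in Horstein's feedback scheme [8].
2. An agent to whom a query is irrelevant answers with pure noise. Joseph et al. [9] use this to separate full from sequential interaction on a pointer-jumping problem.
3. An agent stops according to its realized likelihood ratios, as in Pan's privacy filter [10]; see also [11].

The range of a random walk is a classical object [12], and the harmonic form of $C(\epsilon)$ is that of run-length formulas for two-sided CUSUM charts [13]. To our knowledge, the rate obtained by combining these devices is new, as is the proof that no private protocol exceeds it.

### 2.2. Byzantine Robustness with Privacy

Lower bounds for private Byzantine learning with heterogeneous data appear in [14, 15]. They do not impose redundancy, and their error floors are polynomial. Cheu, Smith and Ullman [16] show that non-interactive locally private protocols are highly sensitive to manipulation. DPF-RS limits an agent's influence by truncating its likelihood ratio from below, an idea taken from Huber's robust test [17].

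## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

#### 3.1.1. The Exponents

Fix $\epsilon>0$. Let $h$ be the binary entropy and $D(a\|b)$ the binary relative entropy, both in nats. Put

$$
p=\frac{e^\epsilon}{1+e^\epsilon},\qquad \alpha^*=\frac{1-e^{-\epsilon}}2,\qquad g(s)=s-1-\ln s .
$$

Then $(1-\alpha^*)p=1/2$ and

$$
\frac1{C(\epsilon)}=\frac1{g(e^\epsilon)}+\frac1{g(e^{-\epsilon})}. \tag{1}
$$

On $[-\epsilon,\epsilon]$ define $r(z)=|1-e^{-z}|/(e^\epsilon+e^{-\epsilon}-2)$. Direct integration gives

$$
\int r=\int e^zr=1,\qquad \int ze^zr=C(\epsilon). \tag{2}
$$

For $0\le\alpha<\alpha^*$, let $\varphi(z)=\max\{(1-\alpha)e^z,c\}$, where $c\ge(1-\alpha)e^{-\epsilon}$ is chosen so that $\int\varphi r=1$. This $c$ exists and is unique, because the integral starts at $1-\alpha$ and increases continuously, strictly and without bound in $c$. Define

$$
C(\epsilon,\alpha)=\int r\,\varphi\ln\varphi .
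$$

**Lemma 1.** We have $C(\epsilon,0)=C(\epsilon)$, $C(\epsilon,\alpha)>0$, and

$$
C(\epsilon,\alpha)=(1-\alpha)\int e^zr\ln\varphi+\alpha\ln c\ \ge\ (1-\alpha)C(\epsilon)-h(\alpha). \tag{3}
$$

*Proof.* The quantity $C(\epsilon,\alpha)$ is the relative entropy of $\varphi r$ from $r$. It is positive because $\varphi(\epsilon)\ge(1-\alpha)e^\epsilon>1$. If $\alpha=0$, then $\varphi=e^z$ and (2) applies.

If $\alpha>0$, write $\varphi r=(1-\alpha)e^zr+\alpha b$, where $b$ is a probability density supported on $\{\varphi=c\}$. This gives the identity in (3). For the inequality, use $\varphi\ge(1-\alpha)e^z$ when integrating $\ln\varphi$ against $e^zr$. Against $b$, use $\varphi\ge\alpha b/r$ and $\int b\ln(b/r)\ge0$. $\square$

#### 3.1.2. Reduction to One Dimension

The Hilbert curve [18] is a continuous surjection $\Phi:[0,1]\to[0,1]^d$ that maps each interval $[j2^{-dk},(j+1)2^{-dk}]$ into a cube of side $2^{-k}$. Points at distance at most $2^{-dk}$ lie in equal or adjacent such intervals. Hence

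$$
\|\Phi(s)-\Phi(t)\|_\infty\le4|s-t|^{1/d}. \tag{4}
$$

### 3.2. System Model

There are $N$ agents and a central coordinator (CC). Agent $i$ holds $q^i\in\mathcal F$, the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$ with minimizer in $[0,1]^d$. We omit the global gradient bound of [1], which no strongly convex function on $\mathbb R^d$ satisfies. Our lower bounds use only the quadratics $q_x(\mathbf w)=\frac\mu2\|\mathbf w-x\|^2$, whose gradients are bounded on the cube.

Let $1\le f<N/2$. The set $\mathcal H$ of non-faulty agents has at least $N-f$ members, and the goal is $\mathbf w^*=\arg\min\sum_{i\in\mathcal H}q^i$.

**Assumption 1** ($2f$-redundancy [2]). For every $\mathcal S\subseteq\mathcal H$ with $|\mathcal S|\ge N-2f$, the point $\mathbf w^*$ minimizes $\sum_{i\in\mathcal S}q^i$.

Comparing $\mathcal S=\mathcal H$ with $\mathcal S=\mathcal H\setminus\{i\}$ gives $\nabla q^i(\mathbf w^*)=0$. Thus Assumption 1 says exactly that all non-faulty agents have the same minimizer.

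An *algorithm* produces a possibly infinite transcript of public messages in standard Borel spaces. The transcript so far determines the next speaker. An agent's message is drawn from a kernel depending on its objective and on that transcript, and the CC's kernel depends only on the transcript. The output $\hat{\mathbf w}$ is a measurable function of the whole transcript. Local computation is unrestricted and exact.

Independent private randomness that persists across rounds, such as the secret step sizes of [1], is covered by taking the conditional law of the next message as the kernel.

### 3.3. Threat Model

The Byzantine set is fixed before any coin is tossed. Its members may collude, know all objectives, see all earlier messages, and send anything. Missing or ill-formed messages are replaced by a default symbol.

**Definition 1.** An algorithm is *$\epsilon$-DP* if, when all agents follow it, replacing one objective by any other member of $\mathcal F$ changes the transcript law from $P$ to $P'$ with $P(B)\le e^\epsilon P'(B)$ for all events $B$. It is *strongly $(\epsilon,\delta)$-DP* if $P(B)\le e^\epsilon P'(B)+\delta$ holds for such a replacement at a compliant agent, under every fixed behavior of the other agents.

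As in [1, Section 6.1], privacy is required for all tuples of objectives, redundant or not. Our main lower bound assumes only $\epsilon$-DP, while DPF-RS is strongly $(\epsilon,0)$-DP.

### 3.4. Design Objectives

Fix $d$ and $\epsilon$, and let $N\to\infty$ with $f/N\to\alpha$. An exponent $E>0$ is *achievable* by a class of algorithms if some sequence in the class satisfies

$$
\sup\ \mathbb P\big[\|\hat{\mathbf w}-\mathbf w^*\|_\infty>e^{-NE/d}\big]\to0 .
$$

The supremum is over instances satisfying Assumption 1, Byzantine sets, and attacks. The *optimal exponent* is the supremum of the achievable ones, or $0$ if there are none. For the class of all $\epsilon$-DP algorithms we denote it by $E^*$.

## 4. Proposed DPF-RS

### 4.1. The Cost of Additive Privacy Accounting

Call an algorithm *additively accounted* if each agent message is $\epsilon_t$-DP given the past, where $\epsilon_t$ is determined by the past and each agent's budgets always sum to at most $\epsilon$. This class contains the calibration of [1, Theorem 4] and the sequential protocols of [4]. The following benchmark is an application of the standard bounded-range estimate [19].

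**Proposition 1.** The optimal exponent of additively accounted algorithms is at most $\epsilon^2/8$.

*Proof.* Let all agents hold $q_X$, with $X$ uniform on a grid of $k^d$ points and spacing $1/k$. An agent's message multiplies the posterior of $X$ by a function proportional to $e^{u(x)}$, where $u$ has oscillation at most $\epsilon_t$. Let $\psi(s)=\ln\mathbb Ee^{su(X)}$ under the old posterior. Since $\psi''$ is a variance of $u$, the relative entropy of the new posterior from the old one is

$$
\psi'(1)-\psi(1)=\int_0^1s\psi''(s)\,ds\le\epsilon_t^2/8 .
$$

By the chain rule, the transcript has mutual information at most $N\epsilon^2/8$ with $X$. Fano's inequality with $k=\lfloor e^{NE/d}/3\rfloor$ excludes every $E>\epsilon^2/8$. $\square$

### 4.2. Overview of DPF-RS

The CC shrinks an interval that contains the encoded optimum. In each sweep, the agents send very noisy reports, and a few small committees then identify the correct subinterval. At that point everyone can see whether each report favored that subinterval.

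Each agent thereby acquires a public $\pm1$ walk. Its privacy loss is controlled by the *range* of this walk, while the information it supplies grows with the walk's *length*. The agent keeps reporting until the range exhausts its budget.

### 4.3. Construction of DPF-RS

#### 4.3.1. System Initialization

The parameters are $\alpha$, a large integer $m$, and a number of sweeps $K$. Set

$$
m'=m+1,\qquad A=m+m',\qquad \rho=m'/m,\qquad \ell=\lfloor\epsilon/\ln\rho\rfloor-1\ge1 .
$$

Agent $i$ computes its minimizer and lets $x_i$ be the least preimage of that point under $\Phi$. All non-faulty agents obtain the same value $x^*$.

The CC publishes $K\lceil\log_2(AN)\rceil$ disjoint, uniformly random committees, each of size $\lceil\ln^2N\rceil$. The other agents are *workers*. A committee is asked at most one yes/no question. Each member answers truthfully about its own $x_i$ with probability $p$, and the CC takes the majority.

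A *path* $\sigma$ is a finite sequence of signs, with partial sums $S_0=0,S_1,\dots$. Its range is $\max_jS_j-\min_jS_j$, and it is *finished* when the range reaches $\ell$. Let $\tau$ be the finishing time. Let $\mathsf R$ and $\mathsf P$ be the laws of independent signs that equal $+1$ with probabilities $m/A$ and $m'/A$, respectively. Define the score

$$
V(\sigma)=\mathbb E_{\mathsf R}\big[\varphi(S_\tau\ln\rho)\mid\text{the walk begins with }\sigma\big].
$$

Then $c\le V\le e^\epsilon$, and every unfinished path satisfies

$$
V(\sigma)=\tfrac mA\,V(\sigma,+1)+\tfrac{m'}A\,V(\sigma,-1). \tag{5}
$$

#### 4.3.2. Private Local Reports

The CC maintains an interval $I$ and a positive, piecewise constant probability density $\pi$ on $I$. To poll worker $i$, it splits $I$ into $A$ consecutive intervals of equal $\pi$-mass, labelled by $\mathbb Z_A$. For $x\in I$ with label $a(x)$ and $y\in\mathbb Z_A$, put

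$$
\xi_i(x,y)=\begin{cases}+1,&a(x)-y\in\{1,\dots,m\}\pmod A,\\-1,&\text{otherwise.}\end{cases}
$$

The worker sends $y_i$ according to

$$
\mathbb P[y_i=y]=\begin{cases}\rho^{\xi_i(x_i,y)}/A,&x_i\in I,\\ 1/A,&x_i\notin I.\end{cases} \tag{6}
$$

These probabilities sum to one because $m\rho+m'/\rho=A$.

#### 4.3.3. Aggregation and Selection

> **Algorithm 1: DPF-RS**
>
> 1. Set $I=[0,1]$ and give each worker the empty path $\sigma_i=\varnothing$.
> 2. Repeat $K$ times:
>    - (a) Reset $\pi$ to the uniform density on $I$.
>    - (b) Poll each unfinished worker $i$ in turn. After its report, multiply $\pi(x)$ by $V(\sigma_i,\xi_i(x,y_i))/V(\sigma_i)$.
>    - (c) The cut points of this sweep divide $I$ into at most $AN$ cells. Select a cell by binary search for the agents' value, using a fresh committee for each comparison.
>    - (d) Replace $I$ by that cell. For each polled worker, append to $\sigma_i$ the value of $\xi_i(\cdot,y_i)$, which is constant on the cell.
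> 3. Output $\hat{\mathbf w}=\Phi(t)$, where $t$ is the midpoint of $I$.

Each agent sends at most $K\lceil\log_2A\rceil$ bits, regardless of $N$ and $d$.

## 5. Convergence Analysis

The first lemma holds for every transcript, and hence under every attack.

**Lemma 2.** The final interval satisfies $|I|\le\prod_iV(\varnothing)/V(\sigma_i)$, where the product is over workers and $\sigma_i$ is the final path.

*Proof.* Whatever $y_i$ is, the set on which $\xi_i(\cdot,y_i)=+1$ has $\pi$-mass $m/A$. By (5), step (b) preserves total mass.

Suppose a sweep replaces $I$ by $I'$ and each $\sigma_i$ by $\sigma_i'$. On $I'$, the final density equals $|I|^{-1}\prod_iV(\sigma_i')/V(\sigma_i)$. Its integral over $I'$ is at most one, so $|I'|\le|I|\prod_iV(\sigma_i)/V(\sigma_i')$. Multiply over the sweeps. $\square$

The second lemma explains the density $r$.

**Lemma 3.** As $m\to\infty$, the law of $S_\tau\ln\rho$ converges weakly to the density $r(z)$ under $\mathsf R$, and to $e^zr(z)$ under $\mathsf P$.

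*Proof.* The time $\tau$ is almost surely finite, since $\ell$ consecutive equal signs finish the path. Under $\mathsf R$, the process $\rho^{S_t}$ is a martingale. Let $T_j$ be the hitting time of $j$. Optional stopping gives

$$
\mathsf R[T_j<T_{j-k}]=1-\frac{1-\rho^{-j}}{1-\rho^{-k}}\quad(0<j\le k),
$$

$$
\mathsf R[T_j<T_{j+k}]=1-\frac{\rho^{-j}-1}{\rho^k-1}\quad(0<-j\le k).
$$

A path finishes at a new extreme. So for $0<j\le\ell$, we have $S_\tau=j$ exactly when $T_j<\infty$ and the minimum up to $T_j$ is $j-\ell$. The probability of this event is the first expression at $k=\ell+1$ minus its value at $k=\ell$. Negative $j$ is handled in the same way with the second expression. In both cases,

$$
\mathsf R[S_\tau=j]=\Big(\frac1{\rho^\ell-1}-\frac1{\rho^{\ell+1}-1}\Big)\,|1-\rho^{-j}|,\qquad |j|\le\ell .
$$

Comparing the probabilities of each finished path gives $\mathsf P[S_\tau=j]=\rho^j\,\mathsf R[S_\tau=j]$. The two laws are therefore proportional to $r(z)$ and $e^zr(z)$ on the lattice $\{j\ln\rho:|j|\le\ell\}$. Since $\ln\rho\to0$ and $\ell\ln\rho\to\epsilon$, the claim follows from (2) and convergence of Riemann sums. $\square$

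**Theorem 1.** Let Assumption 1 hold, let $f/N\to\alpha\in[0,\alpha^*)$, and let $\gamma>0$. There are $m$ and $K$, depending only on $(\epsilon,\alpha,\gamma)$, for which DPF-RS satisfies

$$
\|\hat{\mathbf w}-\mathbf w^*\|_\infty\le4\exp\Big(-\frac{N\,(C(\epsilon,\alpha)-\gamma)}d\Big)
$$

with probability $1-o(1)$, uniformly over $d$, instances, Byzantine sets and attacks.

Appendix A contains the proof.

## 6. Privacy Analysis

### 6.1. $\epsilon$-Differential Privacy of DPF-RS

**Theorem 2.** DPF-RS is strongly $(\epsilon,0)$-DP.

*Proof.* Fix an agent $i$ and a transcript. Its probability is the product of the conditional probabilities of agent $i$'s messages and a factor that does not depend on $q^i$. For a committee member, the product varies with $q^i$ by a factor of at most $p/(1-p)=e^\epsilon$.

Suppose $i$ is a worker polled in sweeps $1,\dots,k$. Let $[0,1]=I_1\supseteq\dots\supseteq I_k$ be the intervals at the start of those sweeps, and let $S_0,\dots,S_k$ be the partial sums of its path. All of these are determined by the transcript.

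For a candidate input $x$, let $j\le k$ be the largest index with $x\in I_j$. In each sweep before $j$, the point $x$ lies in the selected cell, so its sign is the one appended to the path. Sweep $j$ contributes one more sign. Later reports are uniform. By (6), the product of the worker's message probabilities is

$$
A^{-k}\rho^{\,S_{j-1}\pm1}.
$$

The worker was polled in sweep $k$, so $S_0,\dots,S_{k-1}$ have range at most $\ell-1$. The products for any two inputs therefore have ratio at most $\rho^{\ell+1}\le e^\epsilon$. $\square$

### 6.2. A Lower Bound for All Private Algorithms

Let $n=N-f$. Write $P_x$ for the transcript law when agents $1,\dots,n$ hold $q_x$ and the other $f$ agents run the algorithm on $q_0$. This instance satisfies Assumption 1 with $\mathbf w^*=x$. As in strong converses for channel coding, we compare all the $P_x$ with a single law.

**Lemma 4.** For every $\epsilon$-DP algorithm and finite $\mathcal X\subset[0,1]^d$, there is a probability law $R$ on transcripts such that, for all $x\in\mathcal X$, events $B$, and $u>0$,

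$$
P_x(B)\le e^{nC(\epsilon)+u}R(B)+\frac{n(e^\epsilon-1)^2}{u^2}. \tag{7}
$$

The proof, in Appendix B, builds one reference law from the lower envelope of each agent's likelihoods and another from the upper envelope. Used alone, they bound the information per agent by $g(e^{-\epsilon})$ and $g(e^\epsilon)$. Privacy prevents the true likelihood from being far from both envelopes at once, which yields the harmonic combination (1).

**Theorem 3.** Let $\beta\in(0,1)$ and

$$
\Gamma=nC(\epsilon)+(e^\epsilon-1)\sqrt{2n/\beta}+\ln(2/\beta).
$$

Put $k=\lceil e^{\Gamma/d}\rceil$ and $\mathcal X=\{0,\frac1k,\dots,\frac{k-1}k\}^d$. For every $\epsilon$-DP algorithm there is $x\in\mathcal X$ with

$$
P_x\big[\|\hat{\mathbf w}-\mathbf w^*\|_\infty\ge\tfrac14e^{-\Gamma/d}\big]\ge1-\beta .
$$

*Proof.* The events $B_x=\{\|\hat{\mathbf w}-x\|_\infty<1/(2k)\}$ are disjoint. Hence $R(B_x)\le k^{-d}\le e^{-\Gamma}$ for some $x$. With $u=(e^\epsilon-1)\sqrt{2n/\beta}$, inequality (7) gives $P_x(B_x)\le\beta$. Finally, $k\le2e^{\Gamma/d}$. $\square$

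**Corollary 1.** If $f/N\to\alpha\in[0,\alpha^*)$, then

$$
(1-\alpha)C(\epsilon)-h(\alpha)\ \le\ C(\epsilon,\alpha)\ \le\ E^*\ \le\ (1-\alpha)C(\epsilon).
$$

In particular, $E^*=C(\epsilon)$ whenever $1\le f=o(N)$.

*Proof.* Combine Lemma 1, Theorems 1 and 2, and Theorem 3 with $\beta=1/2$. $\square$

**Corollary 2.** Fix $N$, $f$ and $d$. No algorithm whose entire execution is $\epsilon$-DP has public iterates that converge to $\mathbf w^*$ in probability for all instances satisfying Assumption 1 and all attacks. Almost sure and mean-square convergence are therefore also impossible.

*Proof.* The set $\mathcal X$ in Theorem 3 is finite and does not depend on the algorithm. A sufficiently late iterate, used as $\hat{\mathbf w}$, would contradict the theorem with $\beta=1/2$. $\square$

### 6.3. $(\epsilon,\delta)$-Differential Privacy

Call an algorithm *finite* if it has finitely many possible transcripts and the CC publishes all its coins as a seed in the first message. DPF-RS is finite. The probabilities in Definition 1 include the choice of the seed.

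**Theorem 4.** Let $e^{-\sqrt N}\le\delta=o(1/N)$ and $f/N\to\alpha$. The optimal exponent of finite, strongly $(\epsilon,\delta)$-DP algorithms is

$$
D\big((1-\alpha)p\,\big\|\,1-p\big)\quad\text{if }\alpha<\alpha^*,\qquad\qquad 0\quad\text{if }\alpha>\alpha^*.
$$

Appendix C contains the proof. The second case shows that no algorithm in this class tolerates a fraction above the threshold of DPF-RS. At $\alpha=0$, the first case gives $\epsilon\tanh(\epsilon/2)$. For small $\epsilon$, even $\delta=e^{-\sqrt N}$ thus asymptotically doubles the optimal exponent.

## 7. Numerical Results

Table 1 evaluates the formulas for $f=o(N)$. These are asymptotic constants, and no simulation is involved.

**Table 1: Exponent $E$ in the error $e^{-NE/d}$.**

| $\epsilon$ | Additive accounting (upper bound) | $\epsilon$-DP (exact) | Class of Theorem 4 (exact) |
|---|---|---|---|
| 0.1 | 0.00125 | 0.00250 | 0.00500 |
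| 0.5 | 0.0313 | 0.0621 | 0.1225 |
| 1 | 0.125 | 0.243 | 0.462 |
| 2 | 0.500 | 0.902 | 1.523 |
| 4 | 2.000 | 2.845 | 3.856 |

Reaching a small error $\eta$ takes asymptotically $d\ln(1/\eta)/E$ agents. At $\epsilon=1$, additive accounting needs at least $8\,d\ln(1/\eta)$ agents, whereas about $4.11\,d\ln(1/\eta)$ are necessary and sufficient under the same privacy guarantee.

## 8. Conclusion

Under $2f$-redundancy with public messages, $\epsilon$-DP excludes exact convergence but permits exponentially small error. With $o(N)$ Byzantine agents, the optimal exponent is $C(\epsilon)$, and it is attained by stopping each agent according to the range of its likelihood walk. Under pure privacy with a fixed fraction $0<\alpha<\alpha^*$, the optimum lies between $C(\epsilon,\alpha)$ and $(1-\alpha)C(\epsilon)$. Its exact value remains open, as does the case of adaptively chosen Byzantine agents.

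## Appendix

### A. Proof of Theorem 1

**Step 1: Committees.** Choose $\alpha'\in(\alpha,\alpha^*)$. By Hoeffding's inequality for sampling without replacement, a committee has Byzantine fraction at most $\alpha'$, except with probability $e^{-\Omega(\ln^2N)}$. Since $(1-\alpha')p>1/2$, a second application shows that truthful non-faulty members form a strict majority, with the same order of failure probability. By a union bound, all committee answers are correct with probability $1-o(1)$.

We may therefore analyze the *ideal run*, in which every committee answer is replaced by the truth about $x^*$. It agrees with the actual run with probability $1-o(1)$, and it always has $x^*\in I$.

**Step 2: Non-faulty paths.** Condition on the committees. By (6), whenever a non-faulty worker is polled in the ideal run, its sign $\xi_i(x^*,y_i)$ equals $+1$ with conditional probability $m\rho/A=m'/A$, whatever the past.

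We can thus draw all these signs independently in advance, and choose each report uniformly among the symbols with the prescribed sign. The final paths of non-faulty workers are then independent copies of a $\mathsf P$-walk stopped at $\min\{\tau,K\}$. Denote such a path by $\sigma^{(K)}$.

**Step 3: Total score.** Fix $N-f$ non-faulty agents. Of these, $(1-\alpha)N+o(N)$ are workers, and Hoeffding's inequality applies to their bounded scores $\ln V(\sigma_i)$. Each of the remaining $\alpha N+o(N)$ workers has $\ln V(\sigma_i)\ge\ln c$. By Lemma 2, with probability $1-o(1)$,

$$
\frac1N\ln\frac1{|I|}\ \ge\ (1-\alpha)\,\mathbb E_{\mathsf P}\ln V(\sigma^{(K)})+\alpha\ln c-\ln V(\varnothing)-\frac\gamma2 . \tag{8}
$$

None of these estimates depends on $d$, the instance or the attack.

**Step 4: Choice of parameters.** For fixed $m$, bounded convergence gives

$$
\lim_{K\to\infty}\mathbb E_{\mathsf P}\ln V(\sigma^{(K)})=\mathbb E_{\mathsf P}\ln\varphi(S_\tau\ln\rho).
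$$

By Lemma 3, as $m\to\infty$ this limit tends to $\int e^zr\ln\varphi$, and $V(\varnothing)\to\int\varphi r=1$. By (3), we can choose $m$ and then $K$ so that the right side of (8) is at least $C(\epsilon,\alpha)-\gamma$. Since $x^*\in I$ and $\Phi(x^*)=\mathbf w^*$, the theorem follows from (4). $\square$

### B. Proof of Lemma 4

**Step 1: Likelihoods.** Let $y_t$ be the $t$-th message. If its speaker is an agent $i\le n$, let $\nu_t$ be the average of that agent's kernels over the inputs $q_x$, $x\in\mathcal X$. Let $k_t(y\mid x)$ be their densities with respect to $\nu_t$, chosen jointly measurable in $y$ and the past. For any other speaker, let $\nu_t$ be its kernel, which does not depend on $x$. The kernels $\nu_t$ define a law $\nu$ on transcripts. Put

$$
\Lambda^i_t(x)=\prod_{\substack{t'\le t\\ i\text{ speaks at }t'}}k_{t'}(y_{t'}\mid x),\qquad
\Lambda_t^{i,-}=\min_{x\in\mathcal X}\Lambda_t^i(x),\qquad
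\Lambda_t^{i,+}=\max_{x\in\mathcal X}\Lambda_t^i(x).
$$

If agent $i$ holds $q_{x_i}$ for each $i\le n$, the first $t$ messages have $\nu$-density $\prod_i\Lambda^i_t(x_i)$.

Fix $x\in\mathcal X$. Apply Definition 1 to agent $i$, with the other agents $j\le n$ holding $q_x$. As $\mathcal X$ is finite, this gives, $\nu$-almost everywhere,

$$
\Lambda_t^{i,+}\prod_{j\ne i}\Lambda^j_t(x)\le e^\epsilon\Lambda_t^{i,-}\prod_{j\ne i}\Lambda_t^j(x). \tag{9}
$$

All $\Lambda^j_t(x)$ are positive $P_x$-almost surely. Hence, $P_x$-almost surely,

$$
0<\Lambda_t^{i,+}\le e^\epsilon\Lambda_t^{i,-}. \tag{10}
$$

When $i$ speaks at time $t$, the product over $j\ne i$ in (9) is determined by the past. Also, the densities $k_t(y\mid\cdot)$ average to one for $\nu_t$-almost every $y$, so one of them is positive. It follows that, for $P_x$-almost every past, (10) holds for $\nu_t$-almost every next message $y$. In particular, $k_t(y\mid x)>0$ for those $y$.

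**Step 2: Two reference laws.** When $i\le n$ speaks at time $t$, regard $\Lambda^{i,\pm}_t$ as a function of the new message, and set

$$
M_t^\pm=\int\frac{\Lambda_t^{i,\pm}}{\Lambda_{t-1}^{i,\pm}}\,d\nu_t,\qquad
k_t^\pm=\frac{\Lambda_t^{i,\pm}}{M_t^\pm\,\Lambda_{t-1}^{i,\pm}} .
$$

If a denominator vanishes, set $k_t^\pm=1$. By Step 1, this occurs with probability zero under every $P_x$. For other speakers, also set $k_t^\pm=1$. The kernels $k_t^\pm\nu_t$ define probability laws $R^\pm$ that do not depend on $x$.

If $x'$ attains the minimum at time $t-1$, then $\Lambda_t^{i,-}\le\Lambda_{t-1}^{i,-}k_t(\cdot\mid x')$. The reverse inequality holds for the maximum and a maximizer. Integrating gives

$$
M_t^-\le1\le M_t^+ . \tag{11}
$$

**Step 3: A pathwise bound.** Work under $P_x$ and let $s_t^{i,\pm}=\Lambda_t^{i,\pm}/\Lambda_t^i(x)$. By (10),

$$
s_t^{i,-}\le1\le s_t^{i,+}\le e^\epsilon s_t^{i,-}. \tag{12}
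$$

Fix $i$ and one of the two signs, and suppress them in the notation. The process $s_t$ starts at $1$ and moves only when $i$ speaks. At such a time, positivity of $k_t(\cdot\mid x)$ gives

$$
\mathbb E[s_t\mid\text{past}]=\int\frac{\Lambda_t^{i,\pm}}{\Lambda^i_{t-1}(x)}\,d\nu_t=M_ts_{t-1}.
$$

Thus $\Delta_t=s_t-M_ts_{t-1}$ is a bounded martingale difference. When $i$ does not speak, set $\Delta_t=0$ and $M_t=1$ for this agent.

By (11) and (12), for either sign,

$$
(M_t-1)(s_{t-1}-1)\ge0 . \tag{13}
$$

Consequently,

$$
\ln M_t\le M_t-1\le(M_t-1)s_{t-1}=s_t-s_{t-1}-\Delta_t .
$$

Summing up to any time $T$ yields

$$
\ln\frac{\Lambda_T^i(x)}{\prod_{t\le T,\ i\text{ speaks}}k_t^\pm}
=-\ln s_T+\sum_{t\le T}\ln M_t
\le g(s_T)-\sum_{t\le T}\Delta_t . \tag{14}
$$

**Step 4: Fluctuations.** By (13), $|M_ts_{t-1}-1|\ge|s_{t-1}-1|$. Therefore

$$
\mathbb E(s_t-1)^2=\mathbb E(M_ts_{t-1}-1)^2+\mathbb E\Delta_t^2\ge\mathbb E(s_{t-1}-1)^2+\mathbb E\Delta_t^2 .
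$$

Together with (12), this gives a bound independent of the number of rounds:

$$
\sum_{t\le T}\mathbb E\Delta_t^2\le(e^\epsilon-1)^2. \tag{15}
$$

**Step 5: Combining the envelopes.** Let $\theta=g(e^\epsilon)/(g(e^\epsilon)+g(e^{-\epsilon}))$. By (1),

$$
\theta g(e^{-\epsilon})=(1-\theta)g(e^\epsilon)=C(\epsilon).
$$

By (12), $s_T^{i,-}=e^{-a}$ and $s_T^{i,+}=e^b$ with $a,b\ge0$ and $a+b\le\epsilon$. The function $z\mapsto g(e^z)$ is convex and vanishes at $0$, so

$$
\theta g(s_T^{i,-})+(1-\theta)g(s_T^{i,+})\le\frac a\epsilon C(\epsilon)+\frac b\epsilon C(\epsilon)\le C(\epsilon). \tag{16}
$$

Define

$$
W_T=\sum_{t\le T}\sum_{i\le n}\big(\theta\Delta_t^{i,-}+(1-\theta)\Delta_t^{i,+}\big).
$$

At most one agent contributes at each time. Orthogonality of martingale differences, convexity of the square, and (15) give $\mathbb EW_T^2\le n(e^\epsilon-1)^2$.

Weight the two versions of (14) by $\theta$ and $1-\theta$, sum over $i$, and apply (16). For the laws of the first $T$ messages we obtain, $P_x$-almost surely,

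$$
\frac{dP_x}{d\nu}\le e^{nC(\epsilon)-W_T}\Big(\frac{dR^-}{d\nu}\Big)^{\theta}\Big(\frac{dR^+}{d\nu}\Big)^{1-\theta}\le e^{nC(\epsilon)-W_T}\,\frac{dR}{d\nu},
$$

where $R=\theta R^-+(1-\theta)R^+$ and the last step is the weighted AM–GM inequality.

Split an event $B$ according to whether $W_T\ge-u$. Chebyshev's inequality then proves (7) for events determined by finitely many messages. Such events approximate every measurable event in the measure $P_x+R$, so (7) holds in general. $\square$

### C. Proof of Theorem 4

**Step 1: Achievability.** Let $\alpha<\alpha^*$. The report (6) is well defined for any integers $m'>m\ge1$, with $A=m+m'$ and $\rho=m'/m$. Choose $\rho\le e^\epsilon$ close enough to $e^\epsilon$ that $p'=\rho/(1+\rho)$ satisfies $a:=(1-\alpha)p'>1/2$. Modify Algorithm 1 as follows.

- Each agent rounds $x_i$ down to a multiple of $2^{-\lceil2\epsilon N\rceil}$, which changes it by at most $e^{-\epsilon N}$.
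- The seed includes a uniformly random function $H$ from this grid to $\{0,1\}^b$, where $b=\lceil\log_2(1/\delta)\rceil=O(\sqrt N)$. Then $b$ additional committees announce the bits of $H(x^*)$.
- There is one sweep, in which every worker is polled. A worker whose hash differs from the announcement reports uniformly.
- The scores are $V(\varnothing)=1$, $V(+1)=a/(1-p')$ and $V(-1)=(1-a)/p'$.

Committee members are $\epsilon$-private as before. Two worker inputs with the same rounded value behave identically. Otherwise their hashes differ with probability at least $1-\delta$ over the seed. In that case, whatever is announced, at least one of the two inputs reports uniformly. Since every report probability lies in $[\rho^{-1}/A,\rho/A]$, their likelihood ratio is at most $\rho$. The algorithm is therefore strongly $(\epsilon,\delta)$-DP, and it is finite.

The scores satisfy (5) and $V(-1)<V(+1)$, and the committees use $o(N)$ agents. Lemma 2 and Steps 1–3 of Appendix A apply with $V(-1)$ in place of $c$. For each $\gamma>0$ they give, with probability $1-o(1)$,

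$$
\frac1N\ln\frac1{|I|}\ge a\ln V(+1)+(1-a)\ln V(-1)-\gamma=D(a\|1-p')-\gamma .
$$

Since $D(a\|1-p')\le\ln V(+1)\le\epsilon$, rounding does not affect the exponent. Apply (4) and let $\rho\uparrow e^\epsilon$.

**Step 2: Simulation by one bit.** For the converse we use the following result of Lyu [20]; see also Vadhan and Zhang [21].

*Let $\mathcal M^0,\mathcal M^1$ be interactive systems with finite communication. Suppose that, against every adversary, their transcript laws satisfy the $(\epsilon,\delta')$-DP inequality in both directions. Then there are systems $\mathcal T^0,\mathcal T^1,\mathcal E^0,\mathcal E^1$ such that, against every adversary and for $b\in\{0,1\}$, the system $\mathcal M^b$ behaves as the mixture*

$$
\delta'\mathcal E^b+(1-\delta')\big(p\,\mathcal T^b+(1-p)\,\mathcal T^{1-b}\big). \tag{17}
$$

Fix a finite, strongly $(\epsilon,\delta)$-DP algorithm, a point $x$, and a seed $\omega$. View agent $i$ as a system whose adversary supplies the other agents' messages. Let $\mathcal M^1$ have input $q_x$ and $\mathcal M^0$ have input $q_0$, and let $\delta_i(\omega)$ be the least valid $\delta'$.

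The other agents see $\omega$, so for each direction of the inequality they can play the worst adversary for every seed. Strong privacy therefore implies $\mathbb E_\omega\delta_i(\omega)\le2\delta$. Apply (17) to every agent and seed.

**Step 3: The attack.** Let $0\le\alpha'<\alpha$, or $\alpha'=0$ if $\alpha=0$. Before the seed is drawn, make each agent Byzantine independently with probability $\alpha'$. This selects at most $f$ agents with probability $1-o(1)$. Non-faulty agents hold $q_x$. A Byzantine agent runs its $\mathcal E^1$ with probability $\delta_i(\omega)$ and its $\mathcal T^0$ otherwise. Call the resulting transcript law $Q_x$. Let $Q$ be the fault-free law when all agents hold $q_0$; it does not depend on $x$.

Call a run *regular* if no agent uses an $\mathcal E$-system. Given $\omega$, regularity has the same probability in both experiments, and overall it fails with probability at most $2N\delta=o(1)$.

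Given $\omega$ and regularity, the transcript is in both experiments the same randomized function of the $N$ bits that specify which $\mathcal T$-systems are used. These bits are independent. Their mean is $a'=(1-\alpha')p$ under $Q_x$ and $1-p$ under $Q$. The law of large numbers for their log-likelihood ratio gives, for every $\gamma>0$,

$$
Q_x(B)\le e^{N(D(a'\|1-p)+\gamma)}\,Q(B)+o(1),
$$

uniformly in $x$ and $B$.

Use the grid and the events $B_x$ from Theorem 3, now with $k=\lceil\exp(N(D(a'\|1-p)+2\gamma)/d)\rceil$. Some $x$ has $Q(B_x)\le k^{-d}$, and hence $Q_x(B_x)=o(1)$. By averaging, the same holds for some fixed Byzantine set of size at most $f$. Letting $\gamma\to0$ and $\alpha'\to\alpha$ bounds the optimal exponent by $D((1-\alpha)p\|1-p)$.

**Step 4: Above the threshold.** If $\alpha>\alpha^*$, take $\alpha'=\alpha^*$ and $x=(1,\dots,1)$. The bits in Step 3 are then fair. They are also fair in the mirror experiment, where non-faulty agents hold $q_0$ and Byzantine agents use $\mathcal E^0$ and $\mathcal T^1$.

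The two transcript laws are thus within total variation distance $2N\delta$, while their optima are at distance $1$. For one of the two instances and some fixed Byzantine set of size at most $f$, the error is at least $1/2$ with probability at least $1/2-o(1)$. No positive exponent is achievable. $\square$
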